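# The Right Mean and Kernel Are Not Enough: Optimal Regret of Bayesian Optimisation under Non-Gaussian Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimisation (BO) receives prior knowledge as a mean and a kernel, whether an expert writes them or a large language model (LLM) compiles them from context. The belief they summarise is rarely Gaussian, and we determine what this costs. For Gaussian beliefs, the regret after $T$ evaluations is $\widetilde O(\sqrt{\gamma_TT})$, where $\gamma_T$ is the maximum information gain. We show that this rate is not universal. When the mean and kernel are exact and every linear functional has light tails, the optimal worst-case regret is $\widetilde\Theta(\min\{\gamma_T\sqrt T,\ \gamma_T^{1/3}T^{2/3}\})$. The upper bound uses only the mean and kernel. The lower bound holds for a linear kernel plus white noise, even if the policy knows the true belief. On these kernels we find a second transition: once about $\gamma_T$ moments have Gaussian size, the term $\gamma_T\sqrt T$ falls to $\gamma_T^{3/4}\sqrt T$, and no further. Finally, true context can hurt. For an exactly Gaussian objective, confining the search to a shortlist that always contains the maximiser can raise the optimal regret from $\widetilde O(\sqrt{\gamma_TT})$ to $\widetilde\Theta(\min\{\gamma_T\sqrt T,T\})$.

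## 1 Introduction

Bayesian optimisation (BO) searches for the maximum of a costly function $f$ by modelling it as a Gaussian process (GP). Whatever is known about the task must therefore be expressed as a mean $m$ and a kernel $k$. If $f$ is drawn from that GP, the expected regret over $T$ evaluations is $\widetilde O(\sqrt{\gamma_TT})$ (Srinivas et al., 2010; Russo and Van Roy, 2014).

Yu et al. (2026) study LLM-compiled BO, in which a language model turns task context into $(m,k)$. They bound the regret through the KL divergence from the true context-conditioned belief to the compiled GP. However, this divergence can be infinite even when the compiler makes no mistake, because the true belief need not be Gaussian. Their own synthetic objective is a sum of randomly placed peaks. The most one can ask of a compiler is the right mean, the right covariance, and error bars that cover the truth. Is that enough to recover the Gaussian guarantee?

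There are good reasons to expect so. The same rate is attainable for every fixed function of bounded norm in the reproducing kernel Hilbert space (RKHS). In finite-dimensional linear models, the analogous rate holds for every prior. We show that the answer is nevertheless no, and identify the correct rates.

**Table 1.** Optimal worst-case regret when $\gamma_T\le\gamma$, up to powers of $\log T$, for at most $T^4$ designs and $C\log^5T\le\gamma\le T$. Depth counts the moments of Gaussian size (Section 3). All lower bounds use a linear kernel plus white noise. The upper bound in the second row is for these kernels, and the others hold for every kernel.

| True belief | Regret |
|---|---|
| Gaussian (known) | $\gamma^{1/2}\sqrt T$ |
| Depth at least $C\gamma\log^2T$, including sub-Gaussian | $\min\{\gamma^{3/4}\sqrt T,\ \gamma^{1/3}T^{2/3}\}$ |
| Depth between $14\log T$ and $c\gamma/\log^2T$, or sub-exponential | $\min\{\gamma\sqrt T,\ \gamma^{1/3}T^{2/3}\}$ |
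| Gaussian, search confined to a shortlist containing the maximiser | $\min\{\gamma\sqrt T,\ T\}$ |

We make three contributions. (1) We determine the optimal regret for light-tailed beliefs with a given mean and kernel, and show that it is polynomially larger than the Gaussian rate. (2) We locate a threshold in the tail assumption beyond which a new exponent, $3/4$, appears. (3) We show that acting on correct context can increase the regret itself, and find the largest possible effect.

## 2 Related work

The rate $\widetilde O(\sqrt{\gamma_TT})$ holds on RKHS balls (Valko et al., 2013), even for adversarial rewards (Iwazaki, 2026), and Ma and Scarlett (2026) give a general lower bound of the same order. The larger quantity $\gamma_T\sqrt T$ is familiar from frequentist analyses of GP-UCB (Chowdhury and Gopalan, 2017), where other algorithms improve on it. In our setting no algorithm can.

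For bounded rewards that are linear in $d$ features, Thompson sampling has regret $\widetilde O(\sqrt{dT})$ under every prior on a finite domain (Russo and Van Roy, 2016). Hamidi and Bayati (2021) extend the elliptical potential lemma to general priors. Our lower bounds show that $d$ cannot be replaced by the information gain of the prior covariance. Other work bounds the loss of a policy that uses the wrong prior (Simchowitz et al., 2021; Liu et al., 2022; Yu et al., 2026). In contrast, our lower bounds apply to policies that know the true one.

The closest techniques come from misspecified bandits. Du et al. (2020) and Lattimore et al. (2020) use nearly orthogonal features to show that an adversarial uniform error is amplified by about $\sqrt d$. Bogunovic and Krause (2021) give kernel upper bounds, and Maran and Szepesvári (2026) remove the amplification for kernels that localise. We borrow both the nearly orthogonal features and the enlarged confidence bound. However, the hard instances in that work are very heavy-tailed when viewed as a prior, since a single linear functional exposes each of them. Our main step is to hide such an instance inside a light-tailed belief.

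## 3 Compiled beliefs as moment descriptions

Let $\mathcal X$ contain $N$ designs, let $T\ge2$, and put $L=\lceil\log(NT^2)\rceil$. Given the context, the objective $f\in\mathbb R^{\mathcal X}$ has true law $P$. A policy selects $x_t$ and observes $y_t=f(x_t)+\epsilon_t$, with independent standard normal noise. Its regret is $R_T=\sum_{t\le T}[\max_xf(x)-f(x_t)]$. The letters $c,C$ denote positive absolute constants, and tildes hide powers of $L$.

The compiler returns a mean $m$ and a kernel $k$ with matrix $K$, where $|m(x)|\le1$ and $k(x,x)\le1$. We write $\mu_t$ and $v_t$ for the GP posterior mean and variance after $t$ evaluations. Throughout, $\gamma\in[1,T]$ is a known upper bound on
$$\gamma_T=\max_{\mathbf x\in\mathcal X^T}\tfrac12\log\det(I+K_{\mathbf x}).$$

For $w\in\mathbb R^{\mathcal X}$, let $Z_w=\langle w,f-m\rangle$ and $\sigma_w^2=w^\top Kw$. Write $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$ for random variables, and $\|w\|$ for the Euclidean norm. We say that $P$ is **covered to depth $p$** if
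$$\|Z_w\|_q\le\sqrt q\,\sigma_w\qquad\text{for every $w$ and every even }q\le p.\tag{1}$$
Markov's inequality then gives
$$P\bigl(|Z_w|>e\sqrt q\,\sigma_w\bigr)\le e^{-q}.\tag{2}$$
Thus, after a constant widening, the GP's credible interval for every value, contrast or average is valid down to failure probability about $e^{-p}$.

We call $P$ **sub-Gaussian** if $p=\infty$, and **sub-exponential** if $\|Z_w\|_q\le q\sigma_w$ for every $w$ and every even $q$. The compilation is **exact** if $P$ has mean $m$ and covariance $K$. Our lower bounds hold for exact compilations, whereas our upper bounds do not need exactness.

A **nugget kernel of size $\gamma$** is a linear kernel plus white noise:
$$k(x,x')=\langle u_x,u_{x'}\rangle+\rho^2\mathbf 1\{x=x'\},\qquad u_x\in\mathbb R^D,\qquad \tfrac D2\log(1+T)+\tfrac{T\rho^2}2\le\gamma.\tag{3}$$
Subadditivity of $\log\det(I+\cdot)$ gives $\gamma_T\le\gamma$.

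## 4 Engines for non-Gaussian beliefs

None of the following engines needs to know $P$.

### 4.1 Exploration followed by commitment

For $n$ rounds, evaluate a maximiser of $v_{t-1}$. Then commit to a maximiser $\hat x$ of $\mu_n$. The first stage is the maximum-variance design of Vakili et al. (2021), which does not depend on the observations.

### 4.2 Widened GP-UCB

Maximise $\mu_{t-1}(x)+16\tau\sqrt{\gamma\,v_{t-1}(x)}$. Take $\tau=\sqrt{2L}$ under coverage to depth $2L$, and $\tau=2L$ for sub-exponential beliefs.

### 4.3 Elimination with large cores

This engine modifies phased elimination (Lattimore et al., 2020) for nugget kernels. Put $B=\lceil2\gamma^{3/2}\rceil\ge D$. The *core* $A^\circ$ of $A\subseteq\mathcal X$ is $A$ itself if $|A|\le B+D$. Otherwise it is a subset of size $B+D$ that maximises the determinant of $V=\sum_{x'\in A^\circ}u_{x'}u_{x'}^\top$ on the span of the features in $A$. Ties are broken by a fixed rule. Set $a_{xx'}=u_x^\top V^{-1}u_{x'}$.

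Start with $A_0=\mathcal X$ and an empty pool. In phase $\nu=0,1,\dots$:

1. Add $A_\nu^\circ$ to the pool. Evaluate each pool design $2^\nu$ times, and let $\hat f$ be its average in this phase.
2. For $x\in A_\nu\setminus A_\nu^\circ$, set $\hat f(x)=m(x)+\sum_{x'\in A_\nu^\circ}a_{xx'}[\hat f(x')-m(x')]$.
3. Discard every design with $\hat f(x)<\max\hat f-2W_\nu$. The survivors outside the pool form $A_{\nu+1}$.

Here $W_\nu=C_1\bigl(\sqrt{L2^{-\nu}}+L\gamma^{3/4}/\sqrt T\bigr)$ for a large absolute constant $C_1$.

## 5 Theory

We begin with what survives without Gaussianity.

**Theorem 5.1 (Guarantees for every kernel).** *Let $P$ be sub-exponential or covered to depth $2L$. The maximum-variance design has expected simple regret $\widetilde O(\sqrt{\gamma/T})$, and the better of the first two engines has*
$$\mathbb ER_T=\widetilde O\bigl(\min\{\gamma\sqrt T,\ \gamma^{1/3}T^{2/3}\}\bigr).$$

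Appendix A.1 gives explicit constants. No divergence between $P$ and the GP appears. The simple-regret bound is the usual one, but the cumulative bound is larger than usual. Our main result shows that this loss is necessary. All lower bounds are for the range $C\log^5T\le\gamma\le T$.

**Theorem 5.2 (The Gaussian rate is not universal).** *There are a nugget kernel of size $\gamma$ and an exactly compiled belief, covered to depth $c\gamma/\log^2T$, under which every policy has*
$$\mathbb ER_T\ge\frac c{\log T}\min\{\gamma\sqrt T,\ \gamma^{1/3}T^{2/3}\}.$$
*The same bound holds for an exactly compiled sub-exponential belief.*

For example, $\gamma=T^{1/4}$ turns regret $T^{5/8}$ into $T^{3/4}$. For $\gamma\le T^{1/4}$, widened GP-UCB is optimal up to logarithmic factors.

The construction in Appendix A.2 hides one good design among many nearly good ones. A linear trend points to it, but the white-noise component cancels the trend on the other nearly good designs. A random seed of fewer than $\gamma$ bits decides which designs those are, so the cancellation looks like noise to every fixed linear functional. A policy can see the trend only by paying for poor designs.

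A short seed cannot imitate independent noise at all orders. Deeper coverage should therefore help, and it helps by a precise amount.

**Theorem 5.3 (The exponent $3/4$).** *Over nugget kernels of size $\gamma$, and for every depth from $C\gamma L^2$ to infinity, the optimal worst-case regret is*
$$\widetilde\Theta\bigl(\min\{\gamma^{3/4}\sqrt T,\ \gamma^{1/3}T^{2/3}\}\bigr).$$

The lower bound is in Appendix A.2. The upper bound combines Appendix A.3 with Theorem 5.1.

We now turn to added context. Yu et al. (2026, Theorem 5.3) decompose its effect on information gain into a reduction and an adaptivity term, and suggest that the second may dominate. When both beliefs are Gaussian, as they assume, an elementary argument excludes this.

**Proposition 5.4 (Gaussian refinements).** *Let $f\sim\mathcal N(m,K)$, and suppose that $f$ is conditionally Gaussian with covariance $K_U$ given a random variable $U$. Then $K_U\preceq K$ almost surely. Hence revealing $U$ never increases $\gamma_T$.*

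Outside this Gaussian case, acting on context can do real harm. A *shortlist* is a random set $S\subseteq\mathcal X$, possibly dependent on $f$, that is revealed before the first round. It is *honest* if it always contains a global maximiser. It might be a candidate list from an expert or an LLM.

**Theorem 5.5 (Honest shortlists can hurt).** *There are a nugget kernel of size $\gamma$, an objective $f\sim\mathcal N(0,K)$ and an honest shortlist such that every policy confined to the shortlist has*
$$\mathbb ER_T\ge\frac c{\log^2T}\min\{\gamma\sqrt T,\ T\}.$$
*Widened GP-UCB attains this order, up to logarithmic factors, for every kernel and every honest shortlist.*

With $\gamma=\sqrt T$, ignoring the shortlist gives regret $\widetilde O(T^{3/4})$, whereas obeying it costs $\Omega(T/\log^2T)$. The shortlist keeps the optimum but removes the designs that point to it. Appendix A.4 gives the proofs.

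## 6 Conclusion

An exact mean, an exact kernel and valid error bars secure the usual simple-regret guarantee of BO, but not the usual cumulative one. We determined the loss up to logarithmic factors. For compiled BO, this means that checks on moments and tails can certify the bound of Theorem 5.1, but cannot in general certify the Gaussian rate. It also means that context used as a constraint needs more justification than its truth.

Our results concern finite domains and unit noise. The lower bounds are worst-case over kernels, beliefs and shortlists, and particular kernels may behave better. One case remains open. For sub-Gaussian beliefs with general kernels and $\gamma<T^{2/5}$, we only place the optimal regret between the second and third rows of Table 1.

## Appendix A. Theory: rigorous statements and proofs

The subsections follow the order of Section 5. We use three standard facts throughout.

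First, let the $\xi_l$ be independent, each either standard normal or symmetric and bounded by one. Expanding the power and using $(q-1)!!\le(q/2)^{q/2}$ gives, for even $q$,
$$\Bigl\|\sum_lc_l\xi_l\Bigr\|_q\le\sqrt{q/2}\,\|c\|.\tag{A1}$$

Second, since $N^{1/(2L)}\le2$, any random variables $(Y_x)_{x\in\mathcal X}$ satisfy
$$\bigl\|\max_x|Y_x|\bigr\|_{2L}\le2\max_x\|Y_x\|_{2L}.\tag{A2}$$

Third, let $Q_0,Q_1$ be the transcript laws of one policy, possibly stopped early, on fixed objectives $f_0,f_1$. The chain rule gives
$$\mathrm{KL}(Q_0\|Q_1)=\tfrac12\,\mathbb E_{Q_0}\sum_t\bigl(f_1(x_t)-f_0(x_t)\bigr)^2.\tag{A3}$$

### A.1 Guarantees for every kernel

**Theorem A.1 (Guarantees for every kernel: rigorous version).** *Suppose that $\|Z_w\|_{2L}\le\tau\sigma_w$ for all $w$, where $\tau\ge\sqrt{2L}$.*

*(a) After $n\le T$ maximum-variance evaluations, $\mathbb E[\max f-f(\hat x)]\le14\tau\sqrt{\gamma/n}$.*

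*(b) Committing after $n=\lceil\gamma^{1/3}T^{2/3}\rceil$ evaluations gives $\mathbb ER_T\le26\tau\gamma^{1/3}T^{2/3}$.*

*(c) Widened GP-UCB has $\mathbb ER_T\le\min\{93\tau\gamma\sqrt T,\ 6\tau T\}$. This remains true when it is confined to any honest shortlist.*

Write $g=f-m$. For a design sequence $\mathbf x$ with posterior variance $v$, put
$$a_x=(K_{\mathbf x}+I)^{-1}k_{\mathbf x}(x),\qquad w_x=\mathbf e_x-\sum_sa_{x,s}\mathbf e_{x_s}.$$
Then
$$f(x)-\mu(x)=\langle w_x,g\rangle-\langle a_x,\epsilon\rangle,\qquad v(x)=\sigma_{w_x}^2+\|a_x\|^2.\tag{A4}$$
The second identity is algebraic, and follows by computing the variance of the first under the GP.

Every sequence satisfies $\sum_t\log(1+v_{t-1}(x_t))\le2\gamma$ (Srinivas et al., 2010, Lemma 5.3). Since $v\le1$, this gives $\sum_tv_{t-1}(x_t)\le3\gamma$. The maximum-variance design therefore has $\max_xv_n(x)\le3\gamma/n$. Also, (A2) gives
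$$\|\max f-\min f\|_{2L}\le2+4\tau\le6\tau.\tag{A5}$$

The next lemma supplies the RKHS and residual certificates that Yu et al. (2026, Appendix A.5) take as assumptions. Such decompositions are familiar for Gaussian samples (van der Vaart and van Zanten, 2008).

**Lemma A.2 (Certificates from coverage).** *One can write $g=h+b$ so that, with probability at least $1-T^{-2}$,*
$$\|h\|_k+\sqrt T\|b\|_\infty\le14\tau\sqrt\gamma,$$
*where $\|\cdot\|_k$ is the RKHS norm.*

*Proof.* Let $\mathbf x$ be the maximum-variance design of length $T$. It is used only in the analysis. Put $h(x)=\langle a_x,g_{\mathbf x}\rangle$, so that $b(x)=Z_{w_x}$. By (A2) and (A4), the $2L$-norm of $\sqrt T\|b\|_\infty$ is at most $2\tau\sqrt{3\gamma}$.

Let $(\lambda_j,\varphi_j)$ be the eigenpairs of $K_{\mathbf x}$. Then
$$\|h\|_k^2=\sum_j\frac{\lambda_j}{(1+\lambda_j)^2}\langle\varphi_j,g_{\mathbf x}\rangle^2.$$
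Each $\langle\varphi_j,g_{\mathbf x}\rangle$ is some $Z_w$ with $\sigma_w^2=\lambda_j$. By Minkowski's inequality, the $L$-norm of $\|h\|_k^2$ is at most
$$\tau^2\sum_j\frac{\lambda_j^2}{(1+\lambda_j)^2}\le\tau^2\sum_j\log(1+\lambda_j)\le2\tau^2\gamma.$$
Thus $\|h\|_k+\sqrt T\|b\|_\infty$ has $2L$-norm at most $5\tau\sqrt\gamma$. Markov's inequality and $5e<14$ finish the proof. ∎

*Proof of Theorem A.1.* (a) The design is deterministic, so (A1) and (A4) give $\|f(x)-\mu_n(x)\|_{2L}\le2\tau\sqrt{3\gamma/n}$. By (A2), $\mathbb E\|f-\mu_n\|_\infty\le7\tau\sqrt{\gamma/n}$. The simple regret is at most twice this error.

(b) By (A5) and (a), $\mathbb ER_T\le6\tau n+14\tau T\sqrt{\gamma/n}$. Now use $n\le2\gamma^{1/3}T^{2/3}$.

(c) Factor $k(x,x')=\langle\phi_x,\phi_{x'}\rangle$ and put $V_t=I+\sum_{s\le t}\phi_{x_s}\phi_{x_s}^\top$. Include $f$ and the shortlist in the initial $\sigma$-algebra. Theorem 1 of Abbasi-Yadkori et al. (2011) gives, with probability at least $1-T^{-2}$ and for all $t\le T$,
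$$\Bigl\|\sum_{s\le t}\epsilon_s\phi_{x_s}\Bigr\|_{V_t^{-1}}^2\le\log\det V_t+2\log T^2\le2\gamma+2L\le4\tau^2\gamma.$$
For the realised design, $\langle a_x,\epsilon\rangle=\phi_x^\top V_t^{-1}\sum_s\epsilon_s\phi_{x_s}$ and $v_t(x)=\phi_x^\top V_t^{-1}\phi_x$. Hence $|\langle a_x,\epsilon\rangle|\le2\tau\sqrt{\gamma v_t(x)}$.

For the same design, Cauchy–Schwarz gives
$$|\langle w_x,g\rangle|\le\|h\|_k\sigma_{w_x}+\|b\|_\infty+\sqrt T\|b\|_\infty\|a_x\|.$$
By Lemma A.2 and (A4), with probability at least $1-2T^{-2}$,
$$|f(x)-\mu_t(x)|\le16\tau\sqrt{\gamma v_t(x)}+14\tau\sqrt{\gamma/T}\qquad\text{for all }x,t.$$
A global maximiser is available in every round. Comparing its upper confidence bound with that of $x_t$ yields
$$R_T\le32\tau\sqrt\gamma\sum_t\sqrt{v_{t-1}(x_t)}+28\tau\sqrt{\gamma T}\le84\tau\gamma\sqrt T.$$
By (A5) and Cauchy–Schwarz, the failure event contributes at most $6\sqrt2\,\tau\le9\tau$. The bound $6\tau T$ is immediate from (A5). ∎

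### A.2 Lower bounds for exactly compiled beliefs

**Theorem A.3 (Non-universality: rigorous version).** *There are absolute constants $c,C_0>0$ with the following property. Let $C_0\log^5T\le\gamma\le T$. In each case below, there are a domain with $N\le T^4$, a nugget kernel of size $\gamma$, and a law $P$ with mean zero and covariance $K$, such that every policy, even one that knows $P$, has*
$$\mathbb ER_T\ge\frac c{\log T}\min\{\gamma^{\beta}\sqrt T,\ \gamma^{1/3}T^{2/3}\}.$$

*(a) $P$ is sub-exponential and $\beta=1$.*

*(b) $P$ is covered to depth $c\gamma/\log^2T$ and $\beta=1$.*

*(c) $P$ is sub-Gaussian and $\beta=3/4$.*

**Features.** Put
$$\ell=\log T,\qquad d=\lfloor\gamma/(16\ell)\rfloor,\qquad\alpha=2\sqrt{\ell/d}.$$
A large $C_0$ forces $T$ and $d$ to be large, and ensures $\alpha\le\ell^{-3/2}/200$. There are unit vectors $u_1,\dots,u_T\in\mathbb R^d$ with
$$|\langle u_i,u_j\rangle|\le\alpha\qquad(i\ne j).\tag{A6}$$
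Indeed, for normalised random sign vectors, Hoeffding's inequality bounds the failure probability of each pair by $2T^{-2}$.

**Domain.** Take $M\le T$ sets $J_1,\dots,J_M\subseteq[2d]$, each of size $r$, and let
$$\mathcal X=\{(j,z):j\in[M],\ z\in\{\pm1\}^{J_j}\}.$$
We call $j$ the *row* of $(j,z)$. The *seed* $s$ is uniform on $\{\pm1\}^{2d}$. A design $(j,z)$ is *matched* if $z=s|_{J_j}$, so each row has exactly one matched design. A *mask* is a function $\psi_s:\mathcal X\to[-1,1]$ that equals one on all matched designs.

**Lemma A.4 (Masks that look like noise).** *In each case below, there are sets $J_j$ with $r\le4\ell$ and $N\le T^4$, a mask, and a number $\Lambda$ with $\Lambda^2M\le16d^2$, such that*
$$\|\langle c,\psi_s\rangle\|_q\le\Lambda(q/2)^a\|c\|\qquad\text{for all }c\in\mathbb R^{\mathcal X}\text{ and even }q\le p.\tag{A7}$$

*(a) $M=\min\{d^2,T\}$, $a=1$ and $p=\infty$.*

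*(b) $M=\min\{d^2,T\}$, $a=1/2$, and $p$ is at least a constant multiple of $\gamma/\ell^2$.*

*(c) $M=\min\{d\lfloor\sqrt d\rfloor,T\}$, $a=1/2$ and $p=\infty$.*

*Proof.* (a) Let the $J_j$ be distinct pairs, and put $\psi_s(j,z)=\prod_{l\in J_j}z_ls_l$. Then $\langle c,\psi_s\rangle$ is a polynomial of degree two in $s$. Each monomial collects four designs, so its $2$-norm is at most $2\|c\|$. Hypercontractivity states that $\|Y\|_q\le(q-1)\|Y\|_2$ for such polynomials (O'Donnell, 2014, Theorem 9.21). Take $\Lambda=4$.

(c) Let the $J_j$ be singletons, each used at most $\sqrt d$ times, with the same formula for the mask. Each $s_l$ collects at most $2\sqrt d$ designs. By Cauchy–Schwarz and (A1), we may take $\Lambda^2=2\sqrt d$.

(b) We use expansion to imitate limited independence, an idea due to Siegel (2004). Put
$$r=\lceil2\log_2M\rceil,\qquad b=\lfloor2d/r\rfloor,\qquad p=\lfloor b/256\rfloor.$$
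Fix $r$ disjoint groups of $b$ seed coordinates. Let each $J_j$ choose one uniform coordinate from each group, independently.

Fix $n\le p$ rows and reveal their $nr$ choices in order. Each choice repeats an earlier one with conditional probability at most $p/b\le2^{-8}$. The probability of more than $nr/4$ repeats is therefore at most $2^{nr}2^{-2nr}\le M^{-2n}$. Since $\sum_{n\ge1}M^nM^{-2n}<1$, we can fix sets for which any $n\le p$ rows use at least $3nr/4$ coordinates. Here $N=M2^r\le2M^3\le T^4$.

Let $\psi_s$ be the indicator of being matched, and put $\pi=2^{-3r/4}$. Any $n\le p$ distinct designs are all matched with probability at most $\pi^n$. The probability is zero if two of them share a row, and otherwise the claim follows from expansion.

Let the $\xi_x$ be independent Bernoulli variables with mean $\pi$. Comparing $q$th powers term by term gives, for even $q\le p$,
$$\|\langle c,\psi_s\rangle\|_q\le\Bigl\|\sum_x|c_x|\xi_x\Bigr\|_q\le\pi\sqrt N\|c\|+\Bigl\|\sum_x|c_x|(\xi_x-\xi_x')\Bigr\|_q,$$
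where $\xi'$ is an independent copy. The last step separates the mean and applies Jensen's inequality. Now $\pi\sqrt N=\sqrt M\,2^{-r/4}\le1$, so (A1) permits $\Lambda=2$. ∎

**Objective and kernel.** Set
$$\Delta=\min\Bigl\{\sqrt{M/(16T)},\ (r\alpha^2T)^{-1/3}\Bigr\}.$$
Draw $i$ uniformly from $[M]$, independently of $s$. Let $P_0$ be the law of
$$f_{s,i}(j,z)=\frac1{4r}\sum_{l\in J_j}z_ls_l\;+\;\Delta\langle u_i,u_j\rangle\;-\;\Delta\langle u_i,u_j\rangle\,\psi_s(j,z)\,\mathbf 1\{j\ne i\}.\tag{A8}$$
The first term favours matched designs, the second is the linear trend, and the third cancels the trend.

Let $K_1$ be the covariance of the first term, and let $K_2$ have entries $\Delta^2\langle u_j,u_{j'}\rangle$. Define
$$K=2K_1+2K_2+\rho^2I,\qquad\rho^2=2\Lambda^2\Delta^2\alpha^2.$$
The first two summands have total rank at most $3d$, and each has diagonal at most $1/8$. Since $\Lambda^2T\Delta^2\le d^2$, we have $\rho^2\le8d\ell/T\le1/2$. Thus $k(x,x)\le1$, and the size in (3) is at most $3d\ell+4d\ell\le\gamma$.

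**Lemma A.5 (Exact compilation).** *There is a law $P\ge P_0/4$ with mean zero and covariance $K$ such that $\|Z_w\|_q\le\sqrt2\,(q/2)^a\sigma_w$ for all $w$ and all even $q\le p$.*

*Proof.* Apply $w$ to the three terms of (A8). Bound the first by (A1), the second by Cauchy–Schwarz and $\|u_i\|=1$, and the third by (A7) conditionally on $i$. Under $P_0$, this gives
$$\|Z_w\|_q\le(q/2)^a\Bigl(\sqrt{w^\top K_1w}+\sqrt{w^\top K_2w}+\Lambda\Delta\alpha\|w\|\Bigr)\le\sqrt2\,(q/2)^a\sigma_w.$$
Taking $q=2$ shows that $\Sigma=\mathbb E_{P_0}ff^\top\preceq2K$. Let $P_0^-$ be the law of $-f$ under $P_0$, and put
$$P=\tfrac14P_0+\tfrac14P_0^-+\tfrac12\,\mathcal N(0,2K-\Sigma).$$
This law has mean zero and covariance $K$. By (A1), its Gaussian component has $\|Z_w\|_q\le\sqrt q\,\sigma_w$. All three components obey the stated bound, and hence so does their mixture. ∎

**Lemma A.6 (Cost of finding the good row).** *Every policy has $\mathbb E_{P_0}R_T\ge\Delta T/256$.*

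*Proof.* Fix $s$. A matched design has value $1/4+\Delta\mathbf 1\{j=i\}$. At an unmatched design, the first term of (A8) is at most $1/4-1/(2r)$. The last two terms sum to $\Delta$ in row $i$, and have total magnitude at most $2\Delta\alpha\le\Delta/2$ elsewhere. Consequently:

- every unmatched evaluation has regret at least $1/(2r)$;
- every evaluation outside row $i$ has regret at least $\Delta/2$.

Put $n_0=\lfloor1/(64\Delta^2\alpha^2)\rfloor$, and stop the transcript just before unmatched evaluation number $n_0+1$. Let $Q_i$ be its law under $f_{s,i}$. Let $Q_0$ be its law when the objective is only the first term of (A8). These two objectives agree on matched designs outside row $i$.

Let $N_i$ count the evaluations in row $i$. By (A3),
$$\frac1M\sum_i\mathrm{KL}(Q_0\|Q_i)\le\frac1M\sum_i\frac{\Delta^2\mathbb E_{Q_0}N_i+4\Delta^2\alpha^2n_0}2\le\frac{\Delta^2T}{2M}+\frac1{32}\le\frac1{16}.$$
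Let $G_i$ be the event that the run is not stopped and $N_i>T/2$. These events are disjoint. Pinsker's and Jensen's inequalities give
$$\frac1M\sum_iQ_i(G_i)\le\frac1M+\frac1{\sqrt{32}}\le\frac12.$$

Suppose that $G_i$ fails. If the run is stopped, the original policy incurs regret at least
$$\frac{n_0+1}{2r}\ge\frac1{128r\Delta^2\alpha^2}\ge\frac{\Delta T}{128}.$$
Otherwise, at least $T/2$ evaluations lie outside row $i$, and the regret is at least $\Delta T/4$. ∎

*Proof of Theorem A.3.* Lemma A.5 gives the required moments and tails in each case. Regret is non-negative and $P\ge P_0/4$, so Lemma A.6 gives
$$\mathbb E_PR_T\ge\frac{\Delta T}{1024}=\frac1{1024}\min\Bigl\{\frac{\sqrt{MT}}4,\ \Bigl(\frac d{4r\ell}\Bigr)^{1/3}T^{2/3}\Bigr\}.$$
Since $d\ge\gamma/(32\ell)$ and $r\le4\ell$, the second term is at least $c\gamma^{1/3}T^{2/3}/\ell$. If $M=T$, the first term is $T/4\ge\gamma^{1/3}T^{2/3}/4$. Otherwise it is at least $c\gamma^\beta\sqrt T/\ell$. ∎

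For completeness, the first row of Table 1 is attained by pure white noise with $\rho^2=\gamma/T$ on $T^2$ designs. The expected maximum is $(2+o(1))\rho\sqrt\ell$. The visited designs reveal at most $T$ independent values, whose expected maximum is at most $\rho\sqrt{2\ell}$.

### A.3 The exponent 3/4

**Theorem A.7 (Deep coverage: rigorous version).** *There is an absolute constant $C$ such that, for every nugget kernel of size $\gamma$ and every law covered to depth $C\gamma L^2$, elimination with large cores satisfies*
$$\mathbb ER_T\le CL^{3/2}\gamma^{3/4}\sqrt T.$$

We use a known maximum-volume bound (Mikhalev and Oseledets, 2018) and include its short proof.

**Lemma A.8 (Small interpolation weights).** *For $x\in A\setminus A^\circ$, we have $u_x=\sum_{x'\in A^\circ}a_{xx'}u_{x'}$ and $\sum_{x'\in A^\circ}a_{xx'}^2\le D/B$.*

*Proof.* Work in the span of the features in $A$, where $V$ is invertible by maximality. The first identity is immediate, and $\sum_{x'}a_{xx'}^2=u_x^\top V^{-1}u_x$.

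Put $V'=V+u_xu_x^\top$. Removing $x'$ from $A^\circ\cup\{x\}$ multiplies $\det V'$ by $1-\lambda_{x'}$, where $\lambda_{x'}=u_{x'}^\top V'^{-1}u_{x'}$. By maximality, $\lambda_x$ is the smallest of these $B+D+1$ numbers. Their sum is at most $D$. Hence $u_x^\top V^{-1}u_x=\lambda_x/(1-\lambda_x)\le D/B$. ∎

*Proof of Theorem A.7.* Some design survives every phase, so a complete phase $\nu$ lasts at least $2^\nu$ rounds. There are thus at most $n=\lfloor\log_2T\rfloor+1$ phases. The pool never exceeds $M_*=n(B+D)\le CL\gamma^{3/2}$ designs.

*Few active sets are possible.* Outside the pool, the estimate has the form $m(x)+\langle\hat\theta,u_x\rangle$. So $A_{\nu+1}$ is the intersection of $A_\nu\setminus A_\nu^\circ$ with a halfspace in the coordinates $(m(x),u_x)\in\mathbb R^{D+1}$. By Sauer's lemma, halfspaces cut out at most $(N+1)^{D+2}$ subsets of $\mathcal X$. The core is a fixed function of $A_\nu$. Therefore every $A_\nu$ belongs to a deterministic family $\mathcal A$ with
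$$\log|\mathcal A|\le n(D+2)\log(N+1)\le C\gamma L^2.$$

*The bias is small on all of them.* Let $\Pi$ project $\mathbb R^{\mathcal X}$ orthogonally onto the complement of the functions $x\mapsto\langle\theta,u_x\rangle$. Put $\eta=\Pi g$, where $g=f-m$. Then $\langle w,\eta\rangle=Z_{\Pi w}$ and $\sigma_{\Pi w}\le\rho\|w\|$. The weights of Lemma A.8 reproduce linear functions, so the interpolation bias is
$$g(x)-\sum_{x'}a_{xx'}g(x')=\eta(x)-\sum_{x'}a_{xx'}\eta(x').$$

Apply (2) to $\eta(x)$ at order $2L$. Apply it to the sum at order $q$, the least even integer with $q\ge\log|\mathcal A|+L$. With probability at least $1-2T^{-2}$, for all $A\in\mathcal A$ and $x\in A\setminus A^\circ$, the bias is at most
$$e\rho\sqrt{2L}+e\rho\sqrt{qD/B}\le CL\gamma^{3/4}/\sqrt T$$
in absolute value. Here we used $\rho^2\le2\gamma/T$ and $D\le2\gamma$.

*Regret.* Given $f$ and the earlier phases, the noise in each estimate of phase $\nu$ is centred Gaussian with variance at most $2^{-\nu}$. With probability at least $1-T^{-2}$, all these errors are at most $\sqrt{6L2^{-\nu}}$. For large $C_1$, every estimate is then within $W_\nu$ of the truth.

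On this event the maximiser is never discarded, and each survivor of phase $\nu$ has regret at most $4W_\nu$. Let $T_\nu\le M_*2^\nu$ be the length of phase $\nu$. Then
$$\sum_\nu T_\nu2^{-\nu/2}\le\sum_\nu\sqrt{M_*T_\nu}\le\sqrt{nM_*T}.$$
The phases $\nu\ge1$ thus cost at most $C\sqrt{LnM_*T}+CL\gamma^{3/4}\sqrt T$.

Phase zero has at most $\min\{M_*,T\}\le\sqrt{M_*T}$ rounds. By (A5), it costs at most $C\sqrt{LM_*T}$ in expectation. By (A5) and Cauchy–Schwarz, the failure event costs at most $C\sqrt L$. Adding these terms proves the claim. ∎

### A.4 Added context

*Proof of Proposition 5.4.* Fix $w$. Conditioning on $U$ and using $\cosh\ge1$ gives, for every $t$,
$$e^{t^2w^\top Kw/2}=\mathbb E\cosh(tZ_w)\ge\mathbb E\,e^{t^2w^\top K_Uw/2}.$$
Letting $t\to\infty$ shows that $w^\top K_Uw\le w^\top Kw$ almost surely. Apply this to all rational $w$. The log-determinant is monotone in the kernel, which gives the claim about $\gamma_T$. ∎

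**Theorem A.9 (Honest shortlists: rigorous version).** *Let $C_0\log^5T\le\gamma\le T$. There are a nugget kernel of size $\gamma$ on $T^3$ designs and a joint law of $(f,S)$ such that $f\sim\mathcal N(0,K)$, the set $S$ always contains a maximiser of $f$, and every policy with $x_1,\dots,x_T\in S$ has*
$$\mathbb ER_T\ge\frac c{\log^2T}\min\{\gamma\sqrt T,\ T\}.$$
*The policy may know the joint law. The matching upper bound is Theorem A.1(c).*

*Proof.* Take $\ell,d,\alpha$ and $u_1,\dots,u_T$ from (A6). Let $\bar\Phi$ be the standard normal tail, and define $\zeta$ by $T\bar\Phi(\zeta)=1/30$. For large $T$, we have $\sqrt\ell\le\zeta\le2\sqrt\ell$. Put
$$\Delta=\min\{1/12,\ d/\sqrt T\},\qquad\omega=\Delta/\zeta,\qquad\rho=2\Delta\alpha.$$
The bound $\alpha\le\ell^{-3/2}/200$ implies
$$2\zeta\alpha\le\frac1{4\zeta},\qquad3\sqrt\ell\,\rho\le\frac\omega{8\zeta}.\tag{A9}$$

*The objective.* On $\mathcal X=[T]\times[T^2]$, let
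$$f(j,l)=\omega G_j+\rho\,\xi_{jl},\qquad G_j=\langle\theta,u_j\rangle,$$
where $\theta\sim\mathcal N(0,I_d)$ and the $\xi_{jl}$ are independent standard normal variables. Its covariance is a nugget kernel with diagonal below one and size at most $d\ell+8d\ell\le\gamma$.

*Candidate shortlists.* Let $Y$ be a further independent standard normal variable. For each $i$, define a decoy
$$\theta'=\theta+(Y-G_i)u_i,\qquad G_j'=\langle\theta',u_j\rangle,$$
whose dependence on $i$ we suppress. In each row $j\ne i$, let $l_j$ minimise $|f(j,l)-\omega G_j'|$. In row $i$, let $l_i$ maximise $f(i,l)$. Put $S_i=\{(j,l_j):j\in[T]\}$.

Write $\mathbb P_i$ for probability conditional on $G_i>\zeta$. Under $\mathbb P_i$, the decoy $\theta'$ is standard normal, because its component along $u_i$ has been resampled. Given $(\theta,Y)$, exchangeability within rows makes the labels $l_j$ independent and uniform. Hence
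$$\text{the law of }(\theta',S_i)\text{ under }\mathbb P_i\text{ does not depend on }i.\tag{A10}$$

*A good event.* Let $F_i$ be the event that:

1. $\zeta<G_i\le\zeta+1$ and $|Y|\le\zeta-1$;
2. $G_j'\le\zeta-1/\zeta$ for all $j\ne i$;
3. $|\xi_{jl}|\le3\sqrt\ell$ for all $j,l$;
4. $|f(j,l_j)-\omega G_j'|\le\rho/T$ for all $j\ne i$.

Under $\mathbb P_i$, conditions 1 and 3 fail with probability $o(1)$ as $T\to\infty$. Condition 2 fails with probability at most $T\bar\Phi(\zeta-1/\zeta)=(e+o(1))/30$.

For condition 4, note that
$$f(j,l)-\omega G_j'=\omega(G_i-Y)\langle u_i,u_j\rangle+\rho\,\xi_{jl}.$$
Under condition 1, the first term has magnitude at most $\rho$. Each label therefore meets the tolerance with probability at least $1/(10T)$, independently. The chance that some row has no such label is at most $Te^{-T/10}$. Thus $\mathbb P_i(F_i)\ge0.8$ for large $T$.

On $F_i$, (A9) gives $G_j\le\zeta-3/(4\zeta)$ for $j\ne i$. It also bounds every white-noise term by $\omega/(8\zeta)$. So $(i,l_i)$ is the global maximiser, and every design outside row $i$ has regret at least $\omega/(2\zeta)$. In particular, the events $F_i$ are disjoint. Set $S=S_i$ on $F_i$, and $S=\mathcal X$ if no $F_i$ occurs. This shortlist is honest.

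*Indistinguishability.* Consider a reference run in which the policy receives $S_i$ but the objective is $(j,l)\mapsto\omega G_j'$. Given $(\theta',S_i)$, let $n_j$ be its expected number of evaluations in row $j$. Let $\pi_j$ be its probability of making more than $T/2$ evaluations there. Then $\sum_jn_j=T$ and $\sum_j\pi_j\le1$. By (A10),
$$\frac1T\sum_i\mathbb E_in_i=1,\qquad\frac1T\sum_i\mathbb E_i\pi_i\le\frac1T.$$

On $F_i$, the actual and reference objectives differ by at most $3\Delta$ at $(i,l_i)$, and by at most $\rho/T$ elsewhere in $S_i$. Condition on $(\theta,Y,\xi)\in F_i$. By (A3), the divergence from the reference transcript to the actual one is at most $(9\Delta^2n_i+1/T)/2$. The average of this bound over $i$ and $\mathbb P_i$ is at most $1/16$.

Let $N_i$ count the actual evaluations in row $i$. Pinsker's and Jensen's inequalities give
$$\frac1T\sum_i\mathbb P_i(F_i,\ N_i\le T/2)\ge0.8-\frac1T-\frac1{\sqrt{32}}\ge\frac12.$$
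Finally, $F_i\subseteq\{G_i>\zeta\}$, and the latter event has probability $1/(30T)$. Summing over the disjoint events $F_i$ yields
$$\mathbb ER_T\ge\frac1{60}\cdot\frac T2\cdot\frac\omega{2\zeta}\ge\frac{\Delta T}{960\,\ell}\ge\frac c{\ell^2}\min\{\gamma\sqrt T,\ T\}.\qquad∎$$
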